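# ASkewSGD under General Nonconvex Constraints: Rates and Sharp Step-Size Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

ASkewSGD trains quantized networks by constraining the velocity of stochastic gradient descent, without projecting the iterates. Leconte, Schechtman and Moulines proved that it approaches the KKT set when the constraints act coordinatewise, the losses on $\mathbb R^d$ are of class $C^d$, the minibatches are independent and $\sum\gamma_k^2<\infty$. We obtain this conclusion for losses that only have Lipschitz gradients, and for general nonconvex inequality constraints satisfying the Mangasarian–Fromovitz condition. The mean squared KKT residual over $T$ steps is $O(T^{-1/2})$. If the data are visited in epochs, in any order, and the active constraints have independent gradients, then $\sum\gamma_k^3<\infty$ suffices and the rate becomes $O(T^{-2/3})$. For arbitrary orders, the exponent 3 is optimal, and the optimal exponent drops to 2 without independence of the gradients. For quantization constraints, both rates hold with dimension-free constants.

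## 1 Introduction

Restricting the weights of a neural network to a few levels reduces the memory and energy needed for inference, but it makes training a combinatorial problem. Leconte et al. (2022) replace each level by a short interval. This gives a problem of the form

$$\min_{w\in C}\ \ell(w)=\frac1N\sum_{j=1}^N\ell_j(w),\qquad C=\{w\in\mathbb R^d:\ g_i(w)\ge0,\ 1\le i\le m\}.\tag{1}$$

Their algorithm, ASkewSGD, is a stochastic version of the method of Muehlebach and Jordan (2022), abbreviated MJ. Their main theorem states that $\ell(w_k)$ converges and that $w_k$ approaches the set of Karush–Kuhn–Tucker (KKT) points almost surely.

That theorem gives no rate. It requires as many derivatives as there are weights, because its proof uses Sard's theorem through the framework of Davis et al. (2020). Its feasible set is a disjoint union of boxes, so curved or coupled constraints are excluded. It also requires independent minibatches, whereas networks are usually trained in epochs.

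**Contributions**

- We prove convergence, with a rate, for general nonconvex inequality constraints and losses with Lipschitz gradients (Theorem 1). No Sard or Łojasiewicz condition is needed.
- For training in epochs, we weaken the step condition to $\sum\gamma_k^3<\infty$ and obtain the rate $T^{-2/3}$, provided the active constraint gradients are linearly independent. This covers ASkewSGD (Corollary 2), and also the classical method that projects after every minibatch.
- For quantization constraints, we give bounds with universal constants (Theorem 3).
- We show that the step conditions for epochs are sharp, both with and without linear independence (Theorem 4).

**Related works**

**Velocity constraints:** Muehlebach and Jordan (2022) analyze the discrete method on convex problems. Their later work (2023) includes nonconvex problems with exact gradients. Kolev et al. (2023) treat online convex problems, and Schechtman et al. (2023) obtain stochastic rates for nonlinear equality constraints. We know of no convergence theorem for the stochastic method under general nonconvex inequalities.

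**Independent samples:** Our use of the Moreau envelope follows Davis and Drusvyatskiy (2019). Davis, Drusvyatskiy and Shi (2020) extend that approach to feasible methods on proximally smooth sets. Li and Milzarek (2022) prove almost sure stationarity of proximal SGD without a Sard condition. Deng et al. (2026) reach the usual stochastic complexity, up to logarithms, under nonconvex constraints with a different method that projects once. Case (a) of Theorem 1 adapts the envelope argument to MJ.

**Epochs:** Without constraints, the rate $T^{-2/3}$ and the sufficiency of $\sum\gamma_k^3<\infty$ are known (Nguyen et al., 2021; Li and Milzarek, 2022). The constrained versions we know of concern convex sets and are designed to preserve the cancellation of errors over an epoch. Mishchenko et al. (2022) project once per epoch, and Qiu et al. (2023) use a normal map. MJ corrects every minibatch gradient nonlinearly, so this cancellation is lost.

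**Reflected paths:** We recover the rate by working on windows of fixed total step length, as in Tadić (2015), and using a stability estimate for reflected paths. Such estimates are classical for polyhedra (Dupuis and Ishii, 1991; Krejčí and Vladimirov, 2001). The Lyapunov function in Appendix A.3 is adapted from that literature. Our counterexamples start from Whitney's (1935) function that is nonconstant on a connected critical set, a known obstruction in stochastic approximation (Benaïm, 1999).

## 2 Algorithm derivation and convergence

**The MJ algorithm.** Let $I(w)=\{i:g_i(w)\le0\}$. For $w\in C$, put

$$N_C(w)=\Big\{-\sum_{i\in I(w)}\lambda_i\nabla g_i(w):\lambda_i\ge0\Big\},$$

and let $\mathcal Z=\{w\in C:0\in\nabla\ell(w)+N_C(w)\}$. Fix $\alpha>0$ and deterministic steps $\gamma_k>0$. The iteration is

$$w_{k+1}=w_k+\gamma_kv_k,\qquad v_k=\arg\min\big\{|v+u_k|^2:\ \nabla g_i(w_k)\cdot v\ge-\alpha g_i(w_k),\ i\in I(w_k)\big\}.\tag{2}$$

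Here $u_k$ averages $\nabla\ell_j(w_k)$ over a minibatch of size $N_b$. We consider two sampling rules.

- *Independent sampling:* the minibatches are independent and uniformly distributed.
- *Epochs:* $N=nN_b$, and the minibatches in each successive block of $n$ steps partition the data. The partitions and their order are arbitrary and may depend on the past.

**ASkewSGD description.** Each coordinate has finitely many quantization levels. Between consecutive levels $c,c'$ of coordinate $i$, let $\phi^i(x)=(x-c)^2(x-c')^2$. Beyond the extreme levels, let $\phi^i$ be the squared distance to the nearest level. The constraints are

$$g_i(w)=\epsilon-\phi^i(w^i),\qquad 0<\epsilon<D^4/16,\tag{3}$$

where $D$ is the smallest spacing between levels. Each coordinate is thus confined to finitely many disjoint compact intervals.

For these constraints, (2) gives $v_k^i=-u_k^i$ unless this value violates the $i$-th velocity constraint. In that case it gives the *restoring velocity* $-\alpha g_i(w_k)/\partial_ig_i(w_k)$. ASkewSGD clips the restoring velocity to $[-M,M]$, and uses velocity $M$ at the midpoint of two consecutive levels.

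**Convergence.** We use the following assumptions.

**A1.** The gradients $\nabla\ell_j$ are $L$-Lipschitz, with $L>0$, and the gradients $\nabla g_i$ are Lipschitz.

**A2.** The set $C$ is nonempty. For some $R>0$, the set $C^R=\{w:\min_ig_i(w)\ge-R\}$ is compact, and every $w\in C^R$ admits a vector $z$ with $\nabla g_i(w)\cdot z>0$ for all $i\in I(w)$.

**A3.** At every $w\in C$, the vectors $\nabla g_i(w)$, $i\in I(w)$, are linearly independent.

A2 is the Mangasarian–Fromovitz condition. If it holds at the points of $C$ and some $C^R$ is compact, then A2 holds for small $R$. We measure stationarity by

$$\mathcal R(w)=\inf_{y\in C}\Big\{L|w-y|+\operatorname{dist}\big(0,\nabla\ell(y)+N_C(y)\big)\Big\}.$$

**Theorem 1.** *Assume A1–A2. There are $\bar\gamma,K>0$ with the following property. Run (2) from $w_0\in C^R$, with $\gamma_k\le\bar\gamma$ and $\sum\gamma_k=\infty$, in any of these cases:*

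| Case | Further assumption | Sampling | Steps | $q$ |
|---|---|---|---|---|
| (a) | none | independent or epochs | nonincreasing | 2 |
| (b) | A3 | independent | arbitrary | 2 |
| (c) | A3 | epochs | nonincreasing | 3 |

*Then, for every $T$,*

$$\mathbb E\sum_{k<T}\gamma_k\mathcal R(w_k)^2\le K\Big(1+\sum_{k<T}\gamma_k^q\Big).\tag{4}$$

*If $\sum\gamma_k^q<\infty$, then almost surely $\ell(w_k)$ converges and $\operatorname{dist}(w_k,\mathcal Z)\to0$. For epochs, these statements hold for every sequence of orders, without expectation.*

The constant step $\bar\gamma T^{-1/q}$ gives a mean squared residual $O(T^{-1/2})$ when $q=2$ and $O(T^{-2/3})$ when $q=3$. For quantization constraints, the restrictions on $w_0$ and on the first steps disappear.

**Corollary 2.** *Let the $\nabla\ell_j$ be Lipschitz. Run ASkewSGD with constraints (3) from any $w_0\in\mathbb R^d$, with $\sum\gamma_k=\infty$. Suppose either that sampling is independent and $\sum\gamma_k^2<\infty$, or that it is by epochs with nonincreasing steps and $\sum\gamma_k^3<\infty$. Then almost surely $\ell(w_k)$ converges and $\operatorname{dist}(w_k,\mathcal Z)\to0$.*

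The first alternative is the theorem of Leconte et al. without its $C^d$ hypothesis. Their statement also allows $\epsilon=D^4/16$. Section 3 shows that this endpoint has to be excluded.

In cases (b) and (c), our constant $K$ may grow exponentially with $m$. This can be avoided for (3). Choose $r_0>0$ smaller than half of every gap between intervals, such that at distance $x\le r_0$ from an interval the unclipped restoring speed lies between $\alpha x/2$ and $\min(2\alpha x,M)$. This choice depends only on the scalar quantizers, $\epsilon$ and $M/\alpha$.

**Theorem 3.** *Let the $\nabla\ell_j$ be $L$-Lipschitz, let $C$ be given by (3), and let $Q$ be the box of $C$ containing $w_0\in C$. Put $\Delta=\ell(w_0)-\min_Q\ell$, and let $G>0$ bound all $|\nabla\ell_j|$ on $Q+[-r_0,r_0]^d$. Run ASkewSGD with a constant step satisfying $1/(LT)\le\gamma\le\min\{1/L,1/(2\alpha),r_0/G\}$. Then, for a universal constant $K$,*

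$$\frac1T\sum_{k<T}\mathbb E\,\mathcal R(w_k)^2\le\frac{K\Delta}{\gamma T}+K\Big(1+\frac L\alpha\Big)\times\begin{cases}\gamma LG^2&\text{for independent sampling},\\(\gamma nLG)^2&\text{for epochs}.\end{cases}$$

For $\alpha\ge L$ and large $T$, optimizing $\gamma$ gives $O(G\sqrt{L\Delta/T})$ and $O((L\Delta Gn/T)^{2/3})$, respectively.

The proofs are in Appendix A. A one-step inequality for the Moreau envelope (Lemma 6) gives case (a). Under A3, perturbed trajectories stay within a constant multiple of the perturbation (Lemma 7). A window of fixed total step length therefore costs only the *square* of the accumulated gradient error (Lemma 8). This error is of order $\sqrt\gamma$ for independent sampling and of order $\gamma$ for epochs.

## 3 Counterexamples

**Sharpness of the exponents.** Let $N_b=1$, and use the step $h_e$ throughout epoch $e$. Call $(h_e)$ *regular* if $h_e\downarrow0$ and $1/h_{e+1}-1/h_e\to0$.

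**Theorem 4.** *Let $(h_e)$ be regular. In each case below there is a problem such that, after discarding finitely many $h_e$, some feasible initial point and some sequence of orders give*

$$\liminf_k\ell(w_k)<\limsup_k\ell(w_k)\qquad\text{and}\qquad\limsup_k\operatorname{dist}(w_k,\mathcal Z)>0.$$

1. *If $\sum h_e^3=\infty$, the problem can be chosen with constraints (3) and satisfying A1–A3.*
2. *If $\sum h_e^2=\infty$, the problem can be chosen to satisfy A1–A2.*

For small steps proportional to $e^{-a}$, $0<a\le1$, convergence for all problems and orders therefore holds exactly when $a>1/3$ under A1–A3, and exactly when $a>1/2$ under A1–A2.

In the first example, the order of the data produces a drift of size $h$. In the second, nearly parallel constraints act like friction and produce a drift of size $\sqrt h$. Appendix B gives both constructions.

**The endpoint in (3).** Take $d=1$, levels $\pm1$, $\epsilon=1$, $\ell(w)=Mw$ and $w_0=0$. Let $\gamma_{2k}=\gamma_{2k+1}=1/(M(k+2))$. The midpoint convention gives $w_{2k}=0$ and $w_{2k+1}=1/(k+2)$. The limit $0$ is an interior point of $C=[-2,2]$ and is not stationary.

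## 4 Conclusion

The convergence of ASkewSGD needs neither high-order smoothness nor separable constraints. For training in epochs, the constraint qualification determines whether cubes or squares of the steps must be summable.

Our counterexamples choose the order of the data, so they leave open the exact condition for uniformly random permutations. Like the original theorem, our results concern a fixed $\epsilon$ and do not assert optimality for the discrete problem.

## A Proofs of Section 2

### A.1 Preliminaries

In A.1–A.3, the positive constants $K,c$ depend only on the problem, $\alpha$ and $R$, and may change from line to line. Let $L_g$ be a Lipschitz constant of the $\nabla g_i$. Let $G$ bound all $|\nabla\ell_j|$ and $|\nabla g_i|$ on a ball containing the unit neighborhood of $C^R$. Write

$$\delta(w)=\max_i(-g_i(w))_+,\qquad\eta_k=u_k-\nabla\ell(w_k),\qquad F(w,\lambda)=\nabla\ell(w)-\sum_i\lambda_i\nabla g_i(w).$$

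**Multipliers.** By A2 and a finite covering, there is $\kappa\in(0,1]$ such that each $w\in C^R$ has a unit vector $z(w)$ with $\nabla g_i(w)\cdot z(w)\ge\kappa$ whenever $g_i(w)\le\kappa$. Hence

$$\kappa\sum_i\lambda_i\le\Big|\sum_i\lambda_i\nabla g_i(w)\Big|\quad\text{for }\lambda\ge0\text{ supported on }I(w).\tag{5}$$

Put $B=(3G+1+\alpha R/\kappa)/\kappa$. Call $\lambda$ *admissible at $w$* if it is nonnegative, is supported on $I(w)$, and has sum at most $B$.

For $w_k\in C^R$, the vector $(\alpha R/\kappa)z(w_k)$ is feasible in (2). Thus $|v_k+u_k|\le G+\alpha R/\kappa$. The optimality conditions of (2), together with (5), give

$$v_k=-F(w_k,\lambda_k)-\eta_k,\qquad |v_k|\le B,\qquad\lambda_k\text{ admissible at }w_k.\tag{6}$$

For $i\in I(y)$, Taylor's inequality gives $\nabla g_i(y)\cdot(y-y')\le\delta(y')+L_g|y-y'|^2/2$. Put $\Lambda=L+BL_g$. If $\lambda,\lambda'$ are admissible at $y,y'$, it follows that

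$$\big(F(y,\lambda)-F(y',\lambda')\big)\cdot(y-y')\ge-\Lambda|y-y'|^2-B\big(\delta(y)+\delta(y')\big).\tag{7}$$

**The Moreau envelope.** Let $\mu=\min\{1,1/(2\Lambda)\}$. When $\delta(w)$ is small, Taylor's inequality shows that $w+2\delta(w)z(w)/\kappa\in C$. We can therefore fix $r\in(0,R]$ such that

$$\operatorname{dist}(w,C)\le2\delta(w)/\kappa\le\mu\qquad(w\in C^r).\tag{8}$$

Define

$$\Phi(w)=\min_{y\in C}\Big\{\ell(y)+\frac{|w-y|^2}{2\mu}\Big\}.$$

For a minimizer $\hat w$, put $p(w)=(w-\hat w)/\mu$ and $\rho(w)=|p(w)|$. Using $\hat w$ as a competitor at $w'$ gives

$$\Phi(w')\le\Phi(w)+p(w)\cdot(w'-w)+\frac{|w'-w|^2}{2\mu}.\tag{9}$$

**Lemma 5.** *On $C^r$, the minimizer is unique, $p$ is bounded and $(3/\mu)$-Lipschitz, and $p(w)=F(\hat w,\hat\lambda)$ for some $\hat\lambda$ admissible at $\hat w$. Moreover, $\mathcal R\le2\rho$, $|\ell-\Phi|\le K\rho$, and $\rho$ vanishes only on $\mathcal Z$.*

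*Proof.* Compare $\hat w$ with a point of $C$ nearest to $w$. By (8), this gives $\rho^2\le2G(\rho+1)+1$, so $\rho\le2G+1$. The KKT conditions at $\hat w$ hold by A2 and read $p=F(\hat w,\hat\lambda)$. By (5), $\sum_i\hat\lambda_i\le(3G+1)/\kappa\le B$.

Applying (7) to two minimizers gives $(w-w')\cdot(\hat w-\hat w')\ge|\hat w-\hat w'|^2/2$. This proves uniqueness and the Lipschitz bound. The remaining claims follow from $|w-\hat w|=\mu\rho$ and $p\in\nabla\ell(\hat w)+N_C(\hat w)$. ∎

**One step.** Write $\delta_k=\delta(w_k)$ and $p_k=p(w_k)$.

**Lemma 6.** *There is $K_0$ such that, for $w_k\in C^R$ and $\gamma_k\le\min(1,1/\alpha)$,*

$$\delta_{k+1}\le\max\{(1-\alpha\gamma_k/2)\delta_k,\ K_0\gamma_k\}.\tag{10}$$

*If $w_k\in C^r$, then also*

$$\Phi(w_{k+1})\le\Phi(w_k)-\tfrac12\gamma_k|p_k|^2-\gamma_kp_k\cdot\eta_k+K\gamma_k(\gamma_k+\delta_k).\tag{11}$$

*Proof.* For $i\in I(w_k)$ we have $g_i(w_{k+1})\ge(1-\alpha\gamma_k)g_i(w_k)-K\gamma_k^2$. For the other indices, $g_i(w_{k+1})\ge-K\gamma_k$. Separating the cases $\delta_k\ge2K\gamma_k/\alpha$ and $\delta_k<2K\gamma_k/\alpha$ gives (10).

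Inequality (7) at $w_k,\hat w_k$ gives $p_k\cdot F(w_k,\lambda_k)\ge|p_k|^2/2-B\delta_k/\mu$. Substituting this and (6) into (9) proves (11). ∎

### A.2 Proof of Theorem 1

Take $\bar\gamma\le\min(1,1/\alpha,r/K_0)$. By (10), all iterates lie in $C^R$. They lie in $C^r$ from a deterministic index $k_0$ with $\sum_{k<k_0}\gamma_k\le K$. Since $\mathcal R$ is bounded on $C^R$, the earlier iterates contribute at most $K$ to (4). All sums below start at $k_0$.

By Lemma 5 and compactness, it suffices to prove (4) with $\rho$ in place of $\mathcal R$, and to show that $\Phi(w_k)$ converges and $\rho(w_k)\to0$ when $\sum\gamma_k^q<\infty$.

**Case (a).** Put $b_k=(\delta_k-K_0\gamma_k)_+$. By (10),

$$b_{k+1}\le(1-\alpha\gamma_k/2)b_k+K_0(\gamma_k-\gamma_{k+1}).$$

Summing gives $\sum\gamma_kb_k\le K$, and hence $\sum_{k<T}\gamma_k\delta_k\le K(1+\sum_{k<T}\gamma_k^2)$.

Consider $S_T=\sum_{k<T}\gamma_kp_k\cdot\eta_k$. Under independent sampling this is a centered martingale, which is bounded in $L^2$ if $\sum\gamma_k^2<\infty$.

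During an epoch with first index $a$ and last index $b$, the iterates move by $O(\gamma_a)$. The gradient errors, if all evaluated at $w_a$, sum to zero. Therefore

$$\Big|\sum_{k=a}^b\gamma_k\eta_k\Big|+\Big|\sum_{k=a}^b\gamma_kp_k\cdot\eta_k\Big|\le K(\gamma_a^2+\gamma_a-\gamma_b).\tag{12}$$

For epochs, it follows that $|S_T|\le K(1+\sum_{k<T}\gamma_k^2)$, and that $S_T$ converges if $\sum\gamma_k^2<\infty$.

Summing (11) now proves (4). If $\sum\gamma_k^2<\infty$, the last two terms of (11) form almost surely convergent series. Since $\Phi$ is bounded below, $\Phi(w_k)$ converges and $\sum\gamma_k|p_k|^2<\infty$.

Finally, $|p_{k+1}-p_k|\le K\gamma_k$. Whenever $|p_k|\ge2a>0$, the norm stays at least $a$ over a total step length of at least $a/K$. This can happen only finitely often, so $p_k\to0$.

**Cases (b) and (c).** Assume A3. Call a $B$-Lipschitz curve $X:[0,\tau]\to\mathbb R^d$ with $X(0)\in C^R$ an *$\omega$-path* if there is a measurable $\lambda(t)\ge0$, with $\sum_i\lambda_i(t)\le B$, such that

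$$g_i(X(t))\ge-\omega,\qquad\lambda_i(t)>0\ \Rightarrow\ g_i(X(t))\le\omega,\qquad|W(t)|\le\omega,$$

where $W(t)=X(t)-X(0)+\int_0^tF(X,\lambda)\,ds$. The next lemma is proved in A.3.

**Lemma 7.** *There are $\tau_0\in(0,1]$ and $K$ such that any two $\omega$-paths on $[0,\tau]$, with $\tau\le\tau_0$ and $|X(0)-Y(0)|\le\omega$, satisfy $\sup_t|X(t)-Y(t)|\le K\omega$.*

We also require $\bar\gamma\le\tau_0/2$. Consider consecutive steps of total length at most $\tau_0$. Interpolate the iterates linearly, spending time $\gamma_k$ on step $k$, and set $\lambda(t)=\lambda_k$ there. By (6), $\dot W=-\eta_k+O(\gamma_k)$. The interpolation is thus an $\omega$-path with

$$\omega=K\Big(\max_k\gamma_k+\max_k\delta_k+\max_l\Big|\sum_{k\le l}\gamma_k\eta_k\Big|\Big),\tag{13}$$

where all indices range over the chosen steps.

**Lemma 8.** *Let $X$ be an $\omega$-path on $[0,\tau]$, with $\omega>0$, $\tau\le\tau_0$ and $X(0)\in C^r$. Then*

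$$\sup_t|X(t)-X(0)|\le K\big(\rho(X(0))+\omega\big).\tag{14}$$

*If also $\tau\ge\tau_0/2$ and $X(\tau)\in C^r$, then*

$$\Phi(X(\tau))\le\Phi(X(0))-c\rho(X(\tau))^2+K\omega\rho(X(0))+K\omega^2.\tag{15}$$

*Proof.* Put $x=X(0)$. By Lemma 5, the constant curve at $\hat x$ is a $\rho(x)$-path, with $W(t)=tp(x)$. Comparing it with $X$ by Lemma 7 gives (14).

By (8), choose $y_0\in C$ with $|y_0-x|\le K\omega$. Run (2) from $y_0$ with exact gradients and a constant step $h\le\min(\bar\gamma,\omega,\omega^2)$ such that $\tau/h$ is an integer. Let $Y$ be the interpolation. By (10) and (13), its restriction to each $[jh,\tau]$ is a $Kh$-path. Thus (14) and Lemma 5 give

$$\rho(Y(\tau))\le K\big(\rho(Y(jh))+h\big).$$

Summing (11) along this run yields

$$\Phi(Y(\tau))\le\Phi(y_0)-c\rho(Y(\tau))^2+Kh.$$

Lemma 7 gives $|X(\tau)-Y(\tau)|\le K\omega$. Applying (9) at both ends, we obtain

$$\Phi(y_0)\le\Phi(x)+K\omega\rho(x)+K\omega^2,\qquad\Phi(X(\tau))\le\Phi(Y(\tau))+K\omega\rho(Y(\tau))+K\omega^2.$$

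Add these three inequalities. Young's inequality and $\rho(X(\tau))\le\rho(Y(\tau))+K\omega$ give (15). ∎

Let $k_{j+1}$ be the first index for which the steps in $[k_j,k_{j+1})$ have total length at least $\tau_0/2$. For this window, let $\gamma_j^*$ be the largest step, $E_j$ the last maximum in (13), and $\omega_j$ the value of (13). Put $\rho_j=\rho(w_{k_j})$.

By (10), the violation within the window is at most $\max(\delta_{k_j},K_0\gamma_j^*)$, and

$$\delta_{k_{j+1}}^2\le e^{-\alpha\tau_0/2}\delta_{k_j}^2+(K_0\gamma_j^*)^2.$$

Sum this recursion. Also sum (15), absorbing $K\omega_j\rho_j$ by Young's inequality. The result is

$$\sum_{j\le J}\rho_j^2+\sum_{j<J}\omega_j^2\le K\Big(1+\sum_{j<J}\big((\gamma_j^*)^2+E_j^2\big)\Big).\tag{16}$$

In case (b), Doob's inequality bounds $(\gamma_j^*)^2+\mathbb EE_j^2$ by $K\sum_{k_j\le k<k_{j+1}}\gamma_k^2$.

In case (c), a window consists of complete epochs and at most two partial ones, so (12) gives $E_j\le K\gamma_j^*$. Monotonicity of the steps gives

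$$\frac{\tau_0}2(\gamma_{j+1}^*)^2\le\sum_{k_j\le k<k_{j+1}}\gamma_k^3.$$

In both cases, the right side of (16) has expectation at most $K(1+\sum_{k<k_J}\gamma_k^q)$. In case (c) this bound holds for every order.

By (14), window $j$ contributes at most $K(\rho_j^2+\omega_j^2)$ to $\sum\gamma_k\rho(w_k)^2$. A final incomplete window contributes at most $K$. This proves (4).

If $\sum\gamma_k^q<\infty$, then $\sum(\rho_j^2+\omega_j^2)<\infty$ almost surely. By (15), $\Phi(w_{k_j})$ converges. By (14), the displacement within window $j$ tends to zero. Hence $\Phi(w_k)$ converges and $\rho(w_k)\to0$. ∎

*Remark.* Suppose that $w_0\in C$ and that $w_{k+1}$ is a point of $C$ nearest to $w_k-\gamma_ku_k$. Its velocity is $v_k=-u_k+\sum_i\lambda_i\nabla g_i(w_{k+1})$, with $|v_k+u_k|\le G$. By (5), $\lambda$ is admissible at $w_{k+1}$, so (13) still holds. Cases (b) and (c) therefore also hold for this projected method.

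### A.3 Proof of Lemma 7

By A3 and compactness, there are $b\in(0,R]$ and $s>0$ with the following property. For $w\in C^b$, the matrix whose columns are the $\nabla g_i(w)$ with $g_i(w)\le2b$ is injective, with least singular value at least $s$.

Choose $\tau_0\le1$ with $B\tau_0\le1$ and $GB\tau_0\le b/4$. Then $|X-Y|\le\omega+2$, so it suffices to treat small $\omega>0$.

Let $J=\{i:g_i(Y(0))\le b\}$. For $i\notin J$, we have $g_i>\omega$ along both paths, so both multipliers vanish. The vectors $n_i(t)=\nabla g_i(Y(t))$, $i\in J$, are uniformly Lipschitz in $t$ and have least singular value at least $s$. For $S\subset J$, the orthogonal projection $P_S(t)$ onto the span of $\{n_i(t):i\in S\}$ is therefore $K$-Lipschitz.

Use primes for the multiplier and perturbation of $Y$, and put $\xi=X-Y-W+W'$. Then $|X-Y|\le|\xi|+2\omega$ and, almost everywhere,

$$\dot\xi=\sum_{i\in J}(\lambda_i-\lambda_i')n_i+O(|\xi|+\omega).\tag{17}$$

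We work up to the first time at which $|X-Y|^2=\omega$. Until then, $g_i(X)-g_i(Y)=n_i\cdot\xi+O(\omega)$. If $\lambda_i>\lambda_i'$, then $g_i(X)-g_i(Y)\le2\omega$, and symmetrically if $\lambda_i<\lambda_i'$. Hence, for a constant $K_1$,

$$|n_i\cdot\xi|>K_1\omega\quad\Longrightarrow\quad(\lambda_i-\lambda_i')\,n_i\cdot\xi\le0.\tag{18}$$

Choose $1=a_0<a_1<\dots<a_m$ with $s\sqrt{a_{j+1}-a_j}>K_1+G\sqrt{a_j}$, and define

$$V(t)=\max_{S\subset J}\big\{|\xi-P_S\xi|^2+a_{|S|}\omega^2\big\}.$$

Then $V\ge|\xi|^2+\omega^2$ and $V(0)\le(1+a_m)\omega^2$.

Fix a time at which $V$ and all the terms in the maximum are differentiable and (17) holds. Let $S$ attain the maximum, and put $j=|S|$ and $\zeta=\xi-P_S\xi$. Comparison with the empty set gives $|P_S\xi|\le\sqrt{a_j}\,\omega$. For $i\in J\setminus S$, comparison with $S\cup\{i\}$ gives

$$\frac{(n_i\cdot\zeta)^2}{|n_i-P_Sn_i|^2}\ge(a_{j+1}-a_j)\omega^2.$$

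The denominator is at least $s^2$, so $|n_i\cdot\zeta|>K_1\omega+|n_i\cdot P_S\xi|$. Thus $n_i\cdot\xi$ has the sign of $n_i\cdot\zeta$ and modulus greater than $K_1\omega$. By (18), $(\lambda_i-\lambda_i')\,n_i\cdot\zeta\le0$. For $i\in S$, we have $n_i\cdot\zeta=0$. Consequently (17) gives, almost everywhere,

$$\dot V=2\zeta\cdot\dot\xi-\xi^\top\dot P_S\xi\le K(|\xi|^2+\omega^2)\le KV.$$

Gronwall's lemma yields $|X-Y|\le K\omega$. For small $\omega$ this is less than $\sqrt\omega$, so the estimate holds on all of $[0,\tau]$. ∎

### A.4 Interval constraints

**Proof of Corollary 2.** An infeasible coordinate moves toward a nearest interval, with speed at least the clipped restoring speed. Moreover, $|v_k|_\infty\le A(1+|w_k|_\infty)$ for some $A$.

Let $C\subset[-b,b]^d$. Coordinates of modulus greater than $b$ move in the direction of the origin. Once $\gamma_kA\le1/2$, we therefore have $|w_{k+1}|_\infty\le\max(|w_k|_\infty,2b+1)$. The iterates and velocities thus have deterministic bounds.

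On bounded sets, the clipped restoring speed is at least a constant times the distance to the intervals. That distance, $x_k^i$, consequently satisfies

$$x_{k+1}^i\le\max\{(1-c\gamma_k)x_k^i,\ K\gamma_k\}.$$

It tends to zero, uniformly over the sampling.

For small $R$, the derivative $\partial_ig_i$ does not vanish where $-R\le g_i\le0$, and clipping is inactive on $C^R$. Hence A1–A3 hold, and ASkewSGD coincides with (2) on $C^R$. Apply Theorem 1 from a sufficiently large deterministic index. ∎

**Proof of Theorem 3.** In this proof $K,c$ are universal. Write $Q=\prod_i[a_i,b_i]$.

*Step 1: feasibility.* Let $\sigma_k^i=\operatorname{dist}(w_k^i,[a_i,b_i])$. Since $2\alpha\gamma\le1$, a restoring step does not overshoot. By induction,

$$\sigma_{k+1}^i\le\max\{(1-\alpha\gamma/2)\sigma_k^i,\ \gamma|u_k^i|\}\le r_0,\qquad|v_k^i|\le\max\{|u_k^i|,2\alpha\sigma_k^i\}.\tag{19}$$

Squaring and summing over $i$ gives $|\sigma_k|^2\le2\gamma G^2/\alpha$, and then $|v_k|\le3G$. The correction $\nu_k=v_k+u_k$ has $\nu_k^i>0$ only if $w_k^i\le a_i$, and $\nu_k^i<0$ only if $w_k^i\ge b_i$.

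*Step 2: stability.* For a vector $\omega\in\mathbb R_+^d$, now call a Lipschitz curve $X$ an $\omega$-path if $\dot X=-\nabla\ell(X)+\nu+\dot W$, with $W(0)=0$, and for each $i$:

- $|W^i|\le\omega^i$ and $a_i-\omega^i\le X^i\le b_i+\omega^i$;
- $\nu^i>0$ only if $X^i\le a_i+\omega^i$, and $\nu^i<0$ only if $X^i\ge b_i-\omega^i$.

Take two such paths with $|X^i(0)-Y^i(0)|\le\omega^i$, and put $\xi=X-Y-W+W'$. If $\xi^i>4\omega^i$, then $X^i-Y^i>2\omega^i$, which forces $\nu^i\le0\le\nu'^i$. The opposite sign is symmetric. Thus $V=\sum_i(|\xi^i|-4\omega^i)_+^2$ satisfies

$$V(0)=0,\qquad\dot V\le2L\sqrt V\big(\sqrt V+6|\omega|\big).$$

It follows that $|X-Y|\le K|\omega|$ up to time $2/L$.

*Step 3: descent.* Define $\Phi,p,\rho$ using $Q$ and $\mu=1/(2L)$. Strong convexity of the minimization shows that $p$ is $6L$-Lipschitz everywhere. Also $\mathcal R\le2\rho$, and (9) holds.

For an exact-gradient run started in $Q$ with step $h$, we have $\nu_k\cdot(w_k-\hat w_k)\le0$ and $\operatorname{dist}(w_k,Q)=O(h)$. Since $p_k-\nabla\ell(\hat w_k)$ is normal to the convex set $Q$ at $\hat w_k$, we get $p_k\cdot v_k\le-|p_k|^2/2+O(h)$. Hence (11) holds for this run with remainder $O(h^2)$.

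Repeat the proof of Lemma 8, using Step 2 in place of Lemma 7 and taking $y_0$ to be the projection of $X(0)$ onto $Q$. Let $h\to0$, so that the constants in these $O(h)$ terms play no role. For $1/L\le\tau\le2/L$, we obtain

$$\sup_t\rho(X(t))\le K\big(\rho(X(0))+L|\omega|\big),$$

$$\Phi(X(\tau))\le\Phi(X(0))-\frac cL\rho(X(\tau))^2+K|\omega|\rho(X(0))+KL|\omega|^2.$$

Cover the first $T$ steps by at most $2L\gamma T$ windows of $\lceil1/(L\gamma)\rceil$ steps, extending the run if needed. We have $\Phi(w_0)-\inf\Phi\le\Delta$ and $\rho(w_0)^2\le4L\Delta$. Summing over windows therefore gives

$$\frac1T\sum_{k<T}\mathbb E\rho(w_k)^2\le K\Big(\frac\Delta{\gamma T}+L^2\max_j\mathbb E|\omega_j|^2\Big).\tag{20}$$

*Step 4: size of $\omega$.* Fix a window, let $\sigma$ be its initial distance vector, and put $U^i=\max_k|u_k^i|$. By (19), the interpolated iterates form an $\omega$-path with

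$$\omega^i=\sigma^i+\gamma U^i+\sup_t|W^i(t)|,\qquad\dot W=\nabla\ell(X)-u_k.$$

By Minkowski's inequality, a summand of $\dot W$ whose Euclidean norm is at most $a$ contributes at most $2a/L$ to $|\omega|$.

For independent sampling, $\gamma^2|U|^2\le\sum_k\gamma^2|u_k|^2\le2\gamma G^2/L$ and $|\dot W+\eta_k|\le3L\gamma G$. Doob's inequality in each coordinate, together with Step 1, gives

$$\mathbb E|\omega|^2\le K\gamma G^2(1/L+1/\alpha).$$

For epochs, put $A^i=N_b^{-1}\sum_{l=1}^N\sup_t|\partial_i\ell_l(X(t))|$. Bound each supremum by the initial modulus plus the total variation. The curve has length at most $6G/L$, so Minkowski's inequality gives $|A|\le7nG$. Also $U^i\le A^i$.

In each epoch, freeze the argument of the gradients at the first iterate of that epoch in the window. This changes $\dot W$ by at most $6Ln\gamma G$ in norm. The frozen errors cancel over complete epochs. Each of the at most two partial epochs contributes at most $2\gamma A^i$ to coordinate $i$ of $W(t)$. Hence $|\omega|\le|\sigma|+K\gamma nG$.

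Finally, (19) shows that the distance vector $\sigma'$ at the end of the window satisfies $|\sigma'|^2\le e^{-\alpha/L}|\sigma|^2+49(\gamma nG)^2$. Since $\sigma_0=0$, we conclude that

$$|\omega|^2\le K(1+L/\alpha)(\gamma nG)^2.$$

Substitute the two bounds into (20). ∎

## B Proofs of Section 3

### B.1 A loop that a small drift can climb

We use two classical results.

- The circle $\mathbb R/2\pi\mathbb Z$ has an embedding $\Gamma$ into a Euclidean space such that $|\Gamma(v)-\Gamma(v')|^2$ lies between two positive multiples of $\operatorname{dist}(v,v')$ (Assouad, 1983).
- Suppose that a function $f$ and a vector field $H$ on a compact set satisfy $|H(x)-H(y)|\le K|x-y|$ and $|f(y)-f(x)-H(x)\cdot(y-x)|\le K|x-y|^2$. Then $f$ extends to the whole space with a bounded Lipschitz gradient equal to $H$ on that set (Stein, 1970, Chapter VI).

**Lemma 9.** *There is $d_0$ such that, for any $a,\vartheta\in(0,1)$, some $f:\mathbb R^{d_0}\to\mathbb R$ has the following properties.*

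- *Its gradient is bounded by $\vartheta$ and is $\vartheta$-Lipschitz.*
- *There are points $x_+,x_-,x_*$ with $f(x_+)>f(x_-)$ and $\nabla f(x_*)\ne0$.*
- *Let $\beta:[0,\infty)\to(0,1]$ be continuous and nonincreasing, with $\beta(t+1)\ge\beta(t)/2$ and $\int\beta^2=\infty$. Then some Lipschitz curve $P$ in $\{|x|\le a\}$ visits all three points at arbitrarily large times and satisfies $|\dot P+\nabla f(P)|\le\vartheta\beta$ almost everywhere.*

*Proof.* Set $f(\Gamma(v))=\cos v$ and $H=0$ on the image of $\Gamma$. Join $x_+=\Gamma(0)$ to $x_-=\Gamma(\pi)$ by a semicircle rising into a new orthogonal dimension. On the semicircle, let $f$ be the cosine of the polar angle measured from $x_+$, and let $H$ be its tangential gradient.

The extension conditions hold on each piece. Let $x$ lie on the semicircle, let $y$ lie on the image of $\Gamma$, and let $x_\pm$ be the endpoint nearest to $x$. The height of $x$ is comparable to $|x-x_\pm|$, so $|x-x_\pm|+|y-x_\pm|\le K|x-y|$. Passing through $x_\pm$ verifies the conditions on the union.

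Extend $f$, shrink the configuration into the ball of radius $a$, and multiply $f$ by a small positive constant. Let $x_*$ be the midpoint of the semicircle.

To go from $x_-$ to $x_+$, follow chords of $\Gamma$, each in unit time. The chord starting at time $t$ advances the parameter by $c\beta(t)^2$, except for a shorter last chord. Along it, both $|\dot P|$ and $|\nabla f(P)|$ are $O(\sqrt c\,\beta)$. The required inequality holds for small $c$, and the ascent ends because $\int\beta^2=\infty$.

Return along the semicircle with speed $|\nabla f|+\vartheta\beta$. This takes finite time because $\int\beta=\infty$. Repeat. ∎

### B.2 Proof of Theorem 4

**Tracking.** Put $\beta_e=h_e$ in case 1 and $\beta_e=\sqrt{h_e}/8$ in case 2. Start at a large epoch index, set $t_{e+1}=t_e+Nh_e$, and interpolate $\beta(t_e)=\beta_e$ linearly. Regularity gives $\beta_{e+1}=(1-o(h_e))\beta_e$. In both cases, $h_e\le\beta_e$ and $\int\beta^2=\infty$.

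Take $f$ and $P$ from Lemma 9. In case 1, let $\bar P=P$. In case 2, add a coordinate $s$ on which $f$ does not depend, and let $\bar P=(P,\beta)$. In both cases, $|\dot{\bar P}+\nabla f(\bar P)|\le2\vartheta\beta$.

Let $x_e$ denote these coordinates of the iterate at the start of epoch $e$. We will verify the following steering property, with $c_0,K_2>0$ independent of small $\vartheta$. If $e$ is large and $|x_e-\bar P(t_e)|\le\beta_e/2$, then for every unit vector $\theta$ some order gives

$$x_{e+1}=x_e-Nh_e\nabla f(x_e)+h_ea_e,\qquad a_e\cdot\theta\ge c_0\beta_e,\qquad|a_e|\le K_2\beta_e.\tag{21}$$

Given (21), start on $\bar P$ and choose $\theta$ in the direction of $\zeta_e=\bar P(t_e)-x_e$, arbitrarily if $\zeta_e=0$. Then

$$\zeta_{e+1}=\zeta_e-h_ea_e+O(\vartheta h_e\beta_e).$$

Take $\vartheta$ small and $e$ large. If $\beta_e/4\le|\zeta_e|\le\beta_e/2$, then $|\zeta_{e+1}|\le|\zeta_e|-c_0h_e\beta_e/2$. If $|\zeta_e|<\beta_e/4$, then $|\zeta_{e+1}|\le\beta_e/4+O(h_e\beta_e)$. Either way, $|\zeta_{e+1}|\le\beta_{e+1}/2$.

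Thus $x_e$ has $x_+,x_-,x_*$ as cluster points, with $s=0$ appended in case 2.

**Case 1.** Center the coordinates at a quantized point. Choose $a\le1/8$ so that the ball of radius $2a$ lies in the interior of $C$. No constraint is active along the run. Take the $N=4d_0$ losses

$$f(x)\pm x^i,\qquad f(x)\pm(x^i)^2/2.$$

First omit $f$. Gradient steps of size $h$ on $x^i$, $(x^i)^2/2$, $-x^i$ and $-(x^i)^2/2$, in this order, send $x^i$ to

$$(1-h^2)x^i+h^2(1+h).$$

Exchanging the two linear losses reverses the sign of the last term. Treat the coordinates in turn, choosing the sign $\sigma^i\in\{\pm1\}$ to agree with $\theta^i$.

Restoring $f$ adds $-Nh\nabla f(x_e)+O(\vartheta h^2)$. Hence $a_e=h(\sigma-x_e)+O(\vartheta h+h^2)$. Since $\sigma\cdot\theta\ge1$ and $|x_e|\le1/4$, property (21) holds. Here $\ell=f$, and $x_*$ is a nonstationary interior point. Both conclusions follow.

**Case 2: the problem.** The variables are $w=(x,y)$, where $x\in\mathbb R^{d_0+1}$ has last coordinate $s$, and $y\in\mathbb R$. Choose a smooth $\chi:\mathbb R\to[0,1]$, supported in $(1/2,4)$ and equal to 1 near $[1,2]$. For each coordinate $i$ of $x$, each $b\in\{0,1,2,3\}$ and each $r\in\{0,1,2\}$, define

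$$\psi_{i,b,r}(x)=\sum_{\substack{j\ge0\\ j\equiv r\ (\mathrm{mod}\ 3)}}4^{-j}\chi(2^js)\sin(2^jx^i+b\pi/2).$$

The summands have disjoint supports and uniformly bounded second derivatives. Relabel this finite family as $(\psi_l)$. Each gradient is Lipschitz, and

$$|\psi_l|\le4s^2,\qquad|\nabla\psi_l|\le K|s|,\qquad\max_l\nabla\psi_l\cdot\theta\ge cs\quad(0<s\le1,\ |\theta|=1).\tag{22}$$

For the last bound, choose $j$ with $2^js\in[1,2]$. The family then contains the gradients $2^{-j}\cos(2^jx^i+b\pi/2)$ times the $i$-th basis vector, for all $i$ and $b$.

The constraints are $g_l=y+\psi_l(x)\ge0$ and $g_0=R_0^2-|w|^2\ge0$, with $R_0$ large. We check A2 with $R=1$. If only constraints $g_l$ are active, use $z=(0,1)$. If only $g_0$ is active, use $z=-w$. If both kinds are active, then $y$ is bounded independently of $R_0$ and $|x|\ge R_0/2$. In that case use $z=(-x/|x|,\ 1+\max_l\|\nabla\psi_l\|_\infty)$. The constraint $g_0$ is inactive along our run.

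Let $\Theta$ be a sufficiently fine finite symmetric net of the unit sphere, and put $J=2|\Theta|$. The $N=J+2$ losses are:

- two copies of $f+\theta\cdot x+y$ for each $\theta\in\Theta$;
- the loss $f+5y$;
- the loss $f-(J+7/2)y$.

Their mean is $\ell=f+3y/(2N)$.

**Case 2: the order.** Write $h=h_e$ and $\beta=\beta_e$. We maintain $y/h\in[1,4]$ at the start of each epoch. Velocities are bounded, so $s\in[\beta/4,2\beta]$ throughout the epoch. By (22), $|\psi_l|\le h/4$.

First use $f+5y$. No constraint is active for this step. After it, all the $g_l$ are negative and $O(h)$.

Next use $f+\theta\cdot x+y$, with $\theta\in\Theta$ nearest to the prescribed direction. The optimality conditions of (2) give

$$v_x=-\theta-\nabla f+\sum_l\lambda_l\nabla\psi_l,\qquad v_y=-1+\sum_l\lambda_l.$$

The unconstrained velocity is infeasible, so some $\lambda_l$ is positive. Every constraint with $\lambda_l>0$ is tight, which gives $v_y=-\nabla\psi_l\cdot v_x+O(h)$. Therefore

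$$v_y=O(\beta),\qquad\sum_l\lambda_l=1+O(\beta),\qquad -v_x=\theta+O(\vartheta+\beta).$$

Comparing a tight constraint with all the others, we find that whenever $\lambda_l>0$,

$$\nabla\psi_l\cdot\theta\ge\max_{l'}\nabla\psi_{l'}\cdot\theta-O\big((\vartheta+\beta)\beta+h\big)\ge c\beta.$$

The correction $\sum_l\lambda_l\nabla\psi_l$ thus has norm at most $K\beta$ and component at least $c\beta$ along $\theta$. These constants do not depend on $\Theta$. For a fine enough net, its component along the prescribed direction is at least $c\beta/2$.

If the epoch began with $y/h<5/2$, use the second copy of the same loss immediately. The same estimates apply to it.

Then use $f-(J+7/2)y$, whose unconstrained velocity satisfies all the velocity constraints. Finish with the remaining losses. Each of these last steps starts with $y>h$, so none is corrected.

Over the epoch, $y$ changes by $h/2+o(h)$ if both copies were corrected, and by $-h/2+o(h)$ otherwise. Since $h_{e+1}/h_e\to1$, the condition $y/h\in[1,4]$ is preserved. The linear terms in $x$ cancel by symmetry of $\Theta$. The terms involving $f$ contribute $-Nh\nabla f(x_e)+O(h^2)$, and $h=o(\beta)$. This proves (21).

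Finally, $s\to0$ and $y\to0$, so $\ell(w_k)$ has the distinct cluster values $f(x_+)$ and $f(x_-)$. All the $\nabla\psi_l$ vanish at $s=0$. The normal cone at the cluster point $(x_*,0,0)$ is therefore parallel to the $y$-axis, while $\nabla f(x_*)\ne0$. This point lies outside $\mathcal Z$, which is closed by (5). Hence $\limsup_k\operatorname{dist}(w_k,\mathcal Z)>0$. ∎
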